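# Meeting and Split Points of a Truck Pair: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two trucks can save fuel by driving part of their trips as a platoon. Bhoopalam, Agatz and Zuidwijk describe the cheapest meeting and split points in the Euclidean plane, without time windows, by a uniqueness statement and a set of closed formulas. In this paper, we derive both from the triangle inequality and one identity, a form of Maxwell's length formula. We assume, as they do, a fuel consumption factor between 0 and 1 and distinct meeting and split points. The argument also covers trucks that meet at an origin or split at a destination, where the formulas apply to modified data. Moreover, it determines the two signs in the formulas and yields their convex hull theorem by substitution.

## 1 Introduction

Trucks that drive in a platoon use less fuel, but they usually need a detour to find each other. The smallest instance of this trade-off has two trucks that meet once and split once. Bhoopalam et al. (2020), henceforth BAZ, study this platoon pair routing problem (PPRP) on networks and in the plane. Their theorems on networks follow from enumeration, shortest paths and matching. The theorem that takes substantial work is their Theorem 3, which states that the planar optimum is unique and gives it in closed form.

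The proof in BAZ has four parts: an angle lemma, a strict convexity analysis with an exceptional set, a trigonometric solution for the direction of the platoon, and a separate calculation for trucks that meet at an origin. In this paper, we keep a first-order condition and replace the rest by one observation. Multiply the five legs of the route by suitable complex numbers and add them. The sum does not depend on the meeting and split points. At an optimum, its modulus is the cost and its argument is the direction of the platoon. Evaluating the same sum at a second optimum shows that the two coincide.

We make three contributions. First, we give a short proof of Theorem 3 of BAZ, under their standing assumption that the meeting and split points differ. As in their appendix, the formulas change if the meeting point is an origin or the split point is a destination. We show by example that neither qualification can be dropped. Second, we obtain a rule for the signs in the formulas and a direct proof of their Theorem 4 on convex hulls. Finally, for completeness, we prove their Theorems 1 and 2 on networks by a single count, for costs and travel times proportional to distance.

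Section 2 discusses earlier work and the ideas we take from it. Section 3 defines the problem and proves two basic properties. Section 4 contains the main theorem, Section 5 treats networks, and Section 6 concludes.

## 2 Related literature

The planar problem is a Weber problem with four terminals and two facilities. Pick, in the appendix to Weber (1909), describes a construction with two auxiliary triangles and their circumcircles. Uteshev and Semenova (2020) justify it for general weights, assuming a convex quadrilateral and further explicit inequalities. They substitute coordinate formulas into the gradient and then examine the Hessian. Kent and Richards (2015) use weighted Fermat points to route aircraft in formation.

A second line of work expresses the length of a network through its terminals. This is Maxwell's formula; see Gilbert and Pollak (1968). Ivanov and Tuzhilin (2011) use its complex form to find the length and the edge directions of an unweighted, locally minimal planar tree. They handle edges of length zero by vectors of norm at most one, supplied by a general structure theorem, and they quote uniqueness for locally minimal trees from earlier work. Such vectors are also the standard dual variables of multifacility location (Francis and Cabot 1972, Plastria 1992). Uteshev and Semenova (2021, equation (5.11)) write the weighted four-terminal cost as a complex modulus. They derive it from Pick's construction and Ptolemy's theorem, assuming that the construction is feasible. For the three-point Fermat problem, rotating the legs and applying the triangle inequality is a classical device.

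Thus neither the length formula nor the multipliers below are new. Our contribution is a proof in which this one identity gives both uniqueness and the formulas, including the cases with legs of length zero. It needs no geometric construction, convexity analysis, Hessian or duality theorem, and it uses no result from the papers above.

## 3 Problem definition and properties

### 3.1 Problem definition

We identify the plane with $\mathbb C$. Truck $k\in\{1,2\}$ travels from origin $o_k$ to destination $d_k$. We call these four points, which need not be distinct, the *terminals*. Let $0<\rho<1$ be the fuel consumption factor, and put $\phi=\arccos\rho\in(0,\pi/2)$. If the trucks meet at $x$ and split at $y$, the cost is

$$L(x,y)=\sum_k|x-o_k|+2\rho|y-x|+\sum_k|d_k-y|. \tag{1}$$

The function $L$ is continuous and tends to infinity with $|x|+|y|$, so it has a minimizer $(m,s)$. Following BAZ, we assume $m\neq s$. This is automatic when platooning is cheaper than driving directly, because $L(x,x)\ge\sum_k|d_k-o_k|$. We write

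$$\lambda_k=|m-o_k|,\qquad \mu_k=|d_k-s|,\qquad \sigma=|s-m|,\qquad v=e^{i\gamma}=\frac{s-m}{\sigma}.$$

### 3.2 Basic properties

We call $p_1,p_2,q_1,q_2\in\mathbb C$ *multipliers* if they have modulus at most one and

$$p_1+p_2=q_1+q_2=2\rho .$$

Two numbers of modulus one with sum $2\rho>0$ have opposite imaginary parts, and hence both have real part $\rho$. They are therefore $e^{i\phi}$ and $e^{-i\phi}$, in some order.

Our first property is the identity on which the proof rests.

**Property 1** *Given multipliers, the number*

$$Z=\sum_k p_k(x-o_k)+2\rho(y-x)+\sum_k q_k(d_k-y) \tag{2}$$

*does not depend on $x$ and $y$, and $|Z|\le L(x,y)$. For $|u|=1$, we have $Z=L(x,y)\,u$ if and only if each of the five terms of (2) equals $u$ times the corresponding term of (1).*

*Proof.* The coefficients of $x$ and $y$ in (2) vanish. Each term of (2) has modulus at most the corresponding term of (1). The rest is the triangle inequality and its equality case. □

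Second, the first-order conditions provide multipliers that turn every leg in the direction of the platoon.

**Property 2** *If $(m,s)$ is a minimizer with $m\ne s$, there are multipliers such that*

$$p_k(m-o_k)=\lambda_kv,\qquad q_k(d_k-s)=\mu_kv\qquad(k=1,2). \tag{3}$$

*Proof.* If $m=o_1=o_2$, take $p_1=p_2=\rho$. Otherwise, we may assume by symmetry that $m\ne o_2$. Define $p_2$ by (3), so that $|p_2|=1$, and put $p_1=2\rho-p_2$. The function $g(x)=|x-o_2|+2\rho|s-x|$ is differentiable at $m$, with gradient

$$\frac{m-o_2}{\lambda_2}-2\rho v=(\bar p_2-2\rho)v=-\bar p_1v .$$

The point $m$ minimizes $g(x)+|x-o_1|$. If $m\ne o_1$, the gradients of the two summands cancel, so $(m-o_1)/\lambda_1=\bar p_1v$. This gives $|p_1|=1$ and (3). If $m=o_1$, then $g(x)\ge g(m)-|x-m|$ for all $x$. Hence the gradient of $g$ has length $|p_1|\le1$, and (3) for $p_1$ reads $0=0$.

The substitution $(m,s,o_k,d_k)\mapsto(-s,-m,-d_k,-o_k)$ preserves the cost and $v$, so the same argument gives $q_1$ and $q_2$. □

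## 4 PPRP on the Euclidean plane

### 4.1 The optimal meeting and split points

Write the data in polar form as

$$o_2-o_1=r_oe^{i\psi_o},\qquad d_2-d_1=r_de^{i\psi_d},\qquad d_1-o_1=r_1e^{i\psi_1},$$

where an angle is arbitrary if its radius is zero. For signs $\delta_1,\delta_2\in\{-1,1\}$, put $\phi_j=\delta_j\phi$ and define real numbers $A$ and $B$ by

$$B+iA=2\rho\,r_1e^{i\psi_1}+r_de^{i(\psi_d-\phi_2)}-r_oe^{i(\psi_o-\phi_1)}. \tag{4}$$

These are the quantities (26) and (27) of BAZ.

**Theorem 1** *Let $0<\rho<1$, and let $(m,s)$ be a minimizer of $L$ with $m\neq s$.*

*(a) There is no other minimizer.*

*(b) Suppose that $m$ is not an origin and $s$ is not a destination. Choose any signs $\delta_1,\delta_2$ that maximize $A^2+B^2$. Then*

$$L(m,s)=\sqrt{A^2+B^2},\qquad \gamma=\arg(B+iA), \tag{5}$$

$$\begin{aligned} m&=o_1+\lambda_1e^{i(\gamma-\phi_1)}=o_2+\lambda_2e^{i(\gamma+\phi_1)},\\ s&=d_1-\mu_1e^{i(\gamma-\phi_2)}=d_2-\mu_2e^{i(\gamma+\phi_2)},\end{aligned} \tag{6}$$

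*where*

$$\lambda_1=-r_o\frac{\sin(\psi_o-\gamma-\phi_1)}{\sin2\phi_1},\qquad \lambda_2=-r_o\frac{\sin(\psi_o-\gamma+\phi_1)}{\sin2\phi_1}, \tag{7}$$

$$\mu_1=r_d\frac{\sin(\psi_d-\gamma-\phi_2)}{\sin2\phi_2},\qquad \mu_2=r_d\frac{\sin(\psi_d-\gamma+\phi_2)}{\sin2\phi_2}, \tag{8}$$

$$\sigma=r_1\cos(\psi_1-\gamma)-(\lambda_1+\mu_1)\cos\phi. \tag{9}$$

*(c) If $m$ is an origin, replace both origins by $m$. If $s$ is a destination, replace both destinations by $s$. Then (5)–(9) hold with all quantities, including $L$ and the signs, computed from the modified data.*

*Proof.* (a) Take the multipliers of Property 2. Property 1 at $(m,s)$ gives $Z=L(m,s)v$. If $(x,y)$ is also a minimizer, then $Z=L(x,y)v$, so Property 1 gives

$$p_k(x-o_k)=|x-o_k|\,v\qquad(k=1,2).$$

Subtracting (3), we find that $p_1(x-m)$ and $p_2(x-m)$ are real multiples of $v$. Suppose that $x\ne m$. For each $k$, one of $x$ and $m$ differs from $o_k$, so the last display or (3) forces $|p_k|=1$. Then $p_1/p_2=e^{\pm2i\phi}$ is real, which contradicts $0<2\phi<\pi$. Hence $x=m$. The same argument with $q_1,q_2$ gives $y=s$.

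(b) and (c). At an end of the route where the data are unchanged, both legs have positive length, so (3) forces both multipliers to have modulus one. At a modified end, (3) reads $0=0$ and holds for any multipliers. Thus (3) holds with

$$(p_1,p_2,q_1,q_2)=(e^{i\phi_1},e^{-i\phi_1},e^{i\phi_2},e^{-i\phi_2})$$

for some choice of signs.

For every choice of signs, putting $x=o_1$ and $y=d_1$ in (2) shows that these multipliers have $Z=B+iA$. By Property 1, $|B+iA|\le L(m,s)$, with equality for the choice just found. Every maximizing choice therefore satisfies $B+iA=L(m,s)u$ with $|u|=1$. Apply the equality case of Property 1. The middle term gives $u=v$, which proves (5), and the other four terms give (6).

From (6) and $s-m=\sigma e^{i\gamma}$ we read off

$$\begin{aligned} r_oe^{i(\psi_o-\gamma)}&=\lambda_1e^{-i\phi_1}-\lambda_2e^{i\phi_1},\\ r_de^{i(\psi_d-\gamma)}&=\mu_2e^{i\phi_2}-\mu_1e^{-i\phi_2},\\ r_1e^{i(\psi_1-\gamma)}&=\lambda_1e^{-i\phi_1}+\sigma+\mu_1e^{-i\phi_2}.\end{aligned}$$

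Multiplying the first line by $e^{\mp i\phi_1}$ and taking imaginary parts gives (7). Doing the same to the second line with $e^{\mp i\phi_2}$ gives (8). The real part of the third line is (9). □

Parts (a) and (b) give Theorem 3 of BAZ. Their vectors are $u_\delta=-e^{i(\gamma+\delta\phi)}$, and (6) shows that the two legs at each end enclose the angle $2\phi$. For $B\ne0$, equation (5) gives their relation $\gamma=\arctan(A/B)+\delta_3\pi$ and also fixes $\delta_3$. Part (c) contains the boundary formulas of their Appendix A.

We do not need to know in advance which case applies. There are three options for the origins: keep them, replace both by $o_1$, or replace both by $o_2$. The destinations also have three options. Discard any combination for which $A=B=0$ at the maximizing signs. Equations (5)–(8) then give at most nine candidates $(m,s)$. If platooning is beneficial, the minimizer is among them, and we find it by comparing their original costs (1).

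### 4.2 The convex hull

Next, we obtain Theorem 4 of BAZ.

**Corollary 1** *Let $0<\rho<1$, and let $(m,s)$ be a minimizer with $m\ne s$. Then $m$ and $s$ lie in the convex hull of the terminals. More precisely, put $\theta=\sigma/(2\rho)$ and use the data and signs of Theorem 1(b) or (c). Unless $m$ is an origin, it is the weighted average of $o_1,o_2,d_1$ with the weights below. Unless $s$ is a destination, it is the weighted average of $o_2,d_1,d_2$ with the weights below.*

| $\delta_1\delta_2$ | Weights of $o_1,o_2,d_1$ for $m$ | Weights of $o_2,d_1,d_2$ for $s$ |
|---|---|---|
| $-1$ | $\lambda_2\theta,\ \ \lambda_1(\theta+\mu_1),\ \ \lambda_1\lambda_2$ | $\mu_1\mu_2,\ \ \mu_2(\theta+\lambda_2),\ \ \mu_1\theta$ |
| $+1$ | $\lambda_2(\theta+\mu_1),\ \ \lambda_1\theta,\ \ \lambda_1\lambda_2$ | $\mu_1\mu_2,\ \ \mu_2\theta,\ \ \mu_1(\theta+\lambda_2)$ |

*Proof.* Put $w_\pm=e^{i(\gamma\pm\phi_1)}$. Then $m-o_1=\lambda_1w_-$, $m-o_2=\lambda_2w_+$ and $s-m=\theta(w_-+w_+)$. If $\delta_1\delta_2=-1$, then $d_1-s=\mu_1w_+$ and $d_2-s=\mu_2w_-$. Hence

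$$\begin{aligned}\lambda_1\lambda_2(d_1-m)&=\lambda_2\theta\,(m-o_1)+\lambda_1(\theta+\mu_1)(m-o_2),\\ \mu_1\mu_2(s-o_2)&=\mu_2(\theta+\lambda_2)(d_1-s)+\mu_1\theta\,(d_2-s),\end{aligned}$$

which is the first row. If $\delta_1\delta_2=+1$, then $d_1-s=\mu_1w_-$ and $d_2-s=\mu_2w_+$, and the same substitution gives the second row. The weights are positive in the stated cases, and every modified terminal is one of the original terminals. □

### 4.3 The role of the assumptions

Theorem 3 of BAZ is printed with the sole hypothesis $0<\rho<1$. The assumption $m\ne s$ appears just before it, and the boundary cases appear in its proof. Two examples show that both are needed.

First, let $o_1=d_2=0$ and $o_2=d_1=1$. Then $L\ge|o_1-o_2|+|d_1-d_2|=2$, with equality whenever $m=s\in[0,1]$. So uniqueness can fail if $m=s$.

This happens only for collinear terminals. Indeed, if no minimizer has $m\neq s$, the minimizers are the pairs $(x,x)$ for which $x$ minimizes the sum of the distances to the terminals. For non-collinear terminals this sum is strictly convex, because every line misses a terminal and the distance to that terminal is strictly convex along the line.

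Second, let $o_1=0$, $o_2=-1$ and $d_1=d_2=1$. The multipliers $(2\rho-1,1,\rho,\rho)$ give $Z=1+2\rho=L(0,1)$, so $(m,s)=(0,1)$ is optimal. The leg from $o_2$ to $m$ is parallel to the platoon, and (6) fails for the unmodified data.

## 5 Platoon pairs on a network

We now consider a set of trucks $\mathcal K$ on a graph $(\mathcal V,\mathcal A)$ with non-negative arc lengths. Costs and travel times are proportional to length, and we choose units in which all three agree. Truck $k$ leaves no earlier than $a_k$ and must arrive by $l_k$. We assume that its direct trip fits this window and that waiting at nodes is free. A platoon has two trucks, which meet at one node and split at one node, and each truck joins at most one platoon.

**Theorem 2** *In this model, with or without time windows, an optimal plan can be found in*

$$\mathcal O\big(|\mathcal V|(|\mathcal V|+|\mathcal A|\log|\mathcal V|)+|\mathcal K|^2|\mathcal V|^2+|\mathcal K|^3\big)$$

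*arithmetic operations and comparisons.*

*Proof.* Compute all shortest distances $D$ once, by running Dijkstra's algorithm with a binary heap from every node. This accounts for the first term.

Fix two trucks, a meeting node $x$ and a split node $y$. Replacing each of the five legs by a shortest path increases neither cost nor travel time. With $k$ ranging over the two trucks, the least cost is therefore

$$\sum_kD(o_k,x)+2\rho D(x,y)+\sum_kD(y,d_k),$$

and the platoon is feasible exactly when

$$\max_k\big(a_k+D(o_k,x)\big)+D(x,y)\le\min_k\big(l_k-D(y,d_k)\big).$$

Both take constant time to evaluate, and we omit the test if there are no time windows. Trying all $x$ and $y$ gives the best saving of every pair of trucks in $\mathcal O(|\mathcal K|^2|\mathcal V|^2)$ operations.

An optimal plan is a maximum weight matching on the pairs with positive savings. Such a matching in a graph with $n$ nodes can be found in $\mathcal O(n^3)$ operations (Gabow 1990). □

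This is the enumeration behind Theorem 1 of BAZ, with the distances stored rather than recomputed. The bound is at most a constant times $|\mathcal V||\mathcal K|^2(|\mathcal V|+|\mathcal A|\log|\mathcal V|)+|\mathcal K|^3$. It therefore implies both their Theorem 1 and their Theorem 2, without the transformed graph used for the latter.

## 6 Concluding remarks

We derived the optimal route of a truck pair in the plane, for $0<\rho<1$ and distinct meeting and split points, from a first-order condition and identity (2). The modulus of the sum gives the cost, its argument gives the direction of the platoon, and the equality case of the triangle inequality gives uniqueness. Allowing multipliers inside the unit disc lets the same argument cover meeting at an origin and splitting at a destination. The planar results ignore time windows, and it would be useful to know whether a comparable identity survives when deadlines are binding.
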